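\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Conformal Subgraphs from Balanced Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal compression asks for small, nested vertex sets that retain most of the weight of a hypergraph. Gollapudi, Kollias, Munagala and Vijayaraghavan showed that LP rounding and a parametric min-cut algorithm both produce such sets, with a $(1+\kappa,\,1+1/\kappa)$ bicriteria guarantee. We give a short, elementary proof. Let each hyperedge divide its weight among its vertices so as to minimize the sum of squared vertex loads. A single inequality then identifies the minimum cuts and an LP optimum for every value of the parameter. The proof needs no flow theory, strong duality, integrality lemma or perturbation argument. The original theorem also asserts that the two algorithms return the same set at each coverage target. This fails on three vertices. We prove instead that the min-cut set is contained in the rounded set, and that both algorithms run through the same chain. All the approximation and monotonicity guarantees are retained.
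\end{abstract}

\section{Introduction}

Conformal prediction~\cite{VGS} turns the output of a model into a set that contains the true outcome with a prescribed probability. One starts with a nested family of candidate sets and uses held-out data to select a member. The family must be nested for this calibration to work, and its members must be small for the answer to be useful.

In route planning, for instance, a natural prediction set is a small piece of the road network that contains most of the plausible routes. Treating road segments as vertices and routes as weighted hyperedges leads to the \emph{conformal subgraph problem} of Gollapudi, Kollias, Munagala and Vijayaraghavan~\cite{GKMV}. Its exact solutions are NP-hard to find and need not be nested. The main theorem of that paper~\cite[Theorem~2]{GKMV} provides nested approximate solutions through two algorithms, one based on LP rounding and the other on parametric minimum cuts.

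\subsection{Compression via Balanced Loads}

This note makes two contributions.

\textbf{1. A Simpler Proof (Section~\ref{sec:algorithm}, Appendix~\ref{app:proof}).}
The proof in~\cite{GKMV}, the only earlier one we know, takes four steps to describe the LP optimum. It proves that the Lagrangian is integral by random thresholding. It encodes the Lagrangian as a flow network and imports nestedness from~\cite{GGT}. It obtains a critical multiplier from strong duality. Finally, it perturbs that multiplier and uses subgradients to find two sets that bracket the coverage target.

We replace all four steps with one exchange argument and one inequality. The exchange argument gives each vertex a load, in such a way that the total load of a set is at least the weight it induces, with equality on the level sets of the load. The LP then becomes a fractional knapsack problem, solved by taking vertices in decreasing order of load. This order does not depend on the coverage target, which explains monotonicity. The only outside fact used is that a continuous function on a nonempty compact set has a minimum.

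\textbf{2. A Corrected Statement (Section~\ref{sec:ties}).}
Theorem~2 of~\cite{GKMV} asserts that the two algorithms have the same output at each target. That clause is false (Example~\ref{eg:unequal}). We replace it with an inclusion, which yields every guarantee that the theorem derives from the equality. We also make explicit which LP optimum is rounded, since an arbitrary choice can break monotonicity (Example~\ref{eg:ties}). Our choice is the one made in the proof in~\cite{GKMV}.

\subsection{Related Work}

\paragraph{Balanced Loads and Dense Decompositions.}
The load vector is classical, and Lemma~\ref{lem:loads} is not new. The vector is an instance of Fujishige's lexicographically optimal base~\cite{Fuj}. Hajek~\cite{Haj} showed that convex load costs are minimized when every hyperedge uses only its least loaded vertices. Danisch, Chan and Sozio~\cite{DCS} used the same condition and the same quadratic program to compute the density-friendly decomposition of Tatti and Gionis~\cite{TG}. See~\cite{HQC,CX} for the supermodular and hypergraph versions. It is also known from Fujishige's theory that the level sets solve the parametric problem, and Nagano, Kawahara and Aihara~\cite{NKA} used them to solve size-constrained problems exactly at certain sizes. Our contribution is to apply this vector to the theorem of~\cite{GKMV}. We prove everything that we need about it.

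\paragraph{Bicriteria Approximation.}
The two algorithms, the interpolated form of the LP optimum, and the rounding estimate~\eqref{eq:markov} are from~\cite{GKMV}. Hayrapetyan, Kempe, P\'al and Svitkina~\cite{HKPS} earlier obtained the same trade-off for unbalanced graph cuts, also by LP rounding and parametric flows.

\section{The Conformal Subgraph Problem}
\label{sec:statement}

\paragraph{Problem Statement.}
Let $H=(V,\mathcal E)$ be a finite hypergraph with nonempty hyperedges and weights $w_e\ge0$ of total $W>0$. For $K\subseteq V$, the weights retained and lost by $K$ are
\[
 w(K)=\sum_{e\subseteq K}w_e,\qquad \ell(K)=W-w(K).
\]
For a coverage target $\tau=1-\epsilon\in[0,1]$, let $r$ be the least size of a set that loses at most $\epsilon W$.

\begin{definition}[Bicriteria approximation]
A set $K$ is a $(c_1,c_2)$-approximation at target $\tau$ if $\ell(K)\le c_1\,\epsilon W$ and $|K|\le c_2\,r$.
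\end{definition}

\begin{definition}[Monotonicity]
A family $(K_\tau)$ is monotone if $K_{\tau_1}\subseteq K_{\tau_2}$ whenever $\tau_1\le\tau_2$.
\end{definition}

\section{Algorithms for Conformal Subgraphs}
\label{sec:algorithm}

We recall the two algorithms of~\cite{GKMV} and then state the results. Fix $\kappa>0$ and put $\rho=\kappa/(1+\kappa)$.

\subsection{LP Rounding}

Call a pair $(x,z)\in[0,1]^V\times[0,1]^{\mathcal E}$ \emph{admissible} if $z_e\le x_v$ whenever $v\in e$. A set $K$ defines an admissible pair $p(K)$, in which $x$ indicates the vertices of $K$ and $z$ indicates the hyperedges inside $K$. The relaxation at target $\tau$ is
\begin{equation}
\label{eq:lp}
 \text{minimize }\sum_v x_v\quad\text{over admissible $(x,z)$ with }\sum_e w_ez_e\ge\tau W.
\end{equation}
Its value is at most $r$. The algorithm takes an optimum and returns its \emph{rounding} $\{v:x_v\ge\rho\}$.

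\subsection{Parametric Min-cuts}

For $\lambda\ge0$, let $X(\lambda)$ be a smallest minimizer of
\[
 \Phi(K,\lambda)=|K|-\lambda\,w(K).
\]
At target $\tau$, the second algorithm returns
\[
 \hat K_\tau=\text{the smallest of the sets $X(\lambda)$ that satisfy }\ell(X(\lambda))\le(1+\kappa)\epsilon W.
\]
In~\cite{GKMV} these sets are computed by parametric flow~\cite{GGT}. The running time of that computation is a separate statement, which we neither use nor reprove. We allow the empty set as a candidate, although it never qualifies in the range $\kappa<1/\epsilon-1$ used in~\cite{GKMV}.

\subsection{Balanced Loads and Monotonicity}

Both algorithms are governed by the following vector.

\begin{lemma}[Balanced Loads, proved in Appendix~\ref{app:loads}]
\label{lem:loads}
There are numbers $b_v\ge0$ with $\sum_v b_v=W$ such that:
\begin{enumerate}
\item[(i)] $\sum_e w_ez_e\le\sum_v b_vx_v$ for every admissible pair $(x,z)$;
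\item[(ii)] $w(S)=\sum_{v\in S}b_v$ for every level set $S=\{v:b_v\ge t\}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Proved in Appendix~\ref{app:proof}]
\label{thm:main}
The following hold for every $H$ and every $\kappa>0$.
\begin{enumerate}
\item \textbf{Chain.} The set $X(\lambda)$ is unique and grows with $\lambda$. Its distinct values $\emptyset=S_0\subset\dots\subset S_k$ satisfy $0=w(S_0)<\dots<w(S_k)=W$.
\item \textbf{LP optimum.} For $\tau\in[0,1]$, write $\tau W=(1-\alpha)\,w(S_{i-1})+\alpha\,w(S_i)$ with $1\le i\le k$ and $\alpha\in[0,1]$. Then
\[
 (x^\tau,z^\tau)=(1-\alpha)\,p(S_{i-1})+\alpha\,p(S_i)
\]
is an optimum of~\eqref{eq:lp}. Let $K_\tau$ be its rounding.
\item \textbf{Guarantees.} The families $(K_\tau)$ and $(\hat K_\tau)$ are monotone, and both are $\bigl(1+\kappa,\,1+\frac1\kappa\bigr)$-approximations at every target.
\item \textbf{Agreement.} For every $\tau$ we have $\hat K_\tau\subseteq K_\tau$. As $\tau$ ranges over $[0,1]$, each algorithm outputs exactly the sets $S_0,\dots,S_k$.
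\end{enumerate}
\end{theorem}

\subsection{Equality and Tie-Breaking}
\label{sec:ties}

The inclusion in Part~4 cannot be improved to the equality stated in~\cite{GKMV}, however ties are broken.

\begin{example}
\label{eg:unequal}
Take hyperedges $\{1\},\{2\},\{3\}$ of weights $5,3,2$, with $\kappa=1$ and $\tau=0.7$. A feasible $x$ has $5x_1+3x_2+2x_3\ge7$, so
\[
 3(x_1+x_2+x_3)\ge7-2x_1+x_3\ge5.
\]
The unique optimum is $x=(1,\frac23,0)$, and $K_\tau=\{1,2\}$. The only sets that ever minimize $\Phi$ are $\emptyset$, $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$. Since $\ell(\{1\})=5$ and $(1+\kappa)\epsilon W=6$, we get $\hat K_\tau=\{1\}$.
\end{example}

An exact identity does hold after changing the target and the threshold. Let $\sigma=\max\{0,\,1-(1+\kappa)\epsilon\}$. Then $\hat K_\tau=\{v:x^\sigma_v>0\}$, because both sides are the first $S_i$ with $w(S_i)\ge\sigma W$.

The next example shows why a particular LP optimum has to be specified.

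\begin{example}
\label{eg:ties}
Take hyperedges $\{1\},\{2\}$ of weight $1$, with $\kappa=1$. Then $x=(1,0.2)$ is optimal at $\tau=0.6$, and $x=(0.4,1)$ is optimal at $\tau=0.7$. Their roundings are $\{1\}$ and $\{2\}$, which are not nested.
\end{example}

The optimum in Part~2 is the one used in~\cite[Lemmas~4 and~5]{GKMV}. The approximation guarantee for rounding holds for every optimum, by~\eqref{eq:markov}. Ties among minimum cuts do not affect the guarantees, as we note at the end of Appendix~\ref{app:proof}.

\section{Conclusion}

Both algorithms of~\cite{GKMV} return level sets of one load vector, and they differ only in the level they choose for a given target. In particular, a route $B$ lies in $\{v:b_v\ge t\}$ exactly when $\min_{v\in B}b_v\ge t$. The least load along a route is therefore a conformity score for the whole chain, and it does not involve $\kappa$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
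\label{app:proof}

\subsection{Balancing the Loads}
\label{app:loads}

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
Divide each weight $w_e$ into shares $y_{e,v}\ge0$, one for each $v\in e$, and let $b_v=\sum_{e\ni v}y_{e,v}$. Such divisions form a nonempty compact set. Choose one that minimizes $\sum_v b_v^2$. The loads sum to $W$, and (i) holds because
\[
 \sum_e w_ez_e=\sum_e\sum_{v\in e}y_{e,v}\,z_e\le\sum_e\sum_{v\in e}y_{e,v}\,x_v=\sum_v b_vx_v.
\]

Each hyperedge gives positive shares only to its least loaded vertices. Otherwise $y_{e,v}>0$ and $b_u<b_v$ for some $u,v\in e$, and moving a small amount $\delta>0$ from $y_{e,v}$ to $y_{e,u}$ lowers the sum of squares by $2\delta(b_v-b_u-\delta)>0$. So a hyperedge that gives anything to a level set $S$ lies inside $S$. Thus $S$ receives the full weight of the hyperedges inside it and nothing else, which is (ii).
\end{proof}

\subsection{The Chain and the LP Solution}

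Let $t_1>\dots>t_k$ be the distinct positive loads, and define $S_0=\emptyset$ and $S_i=\{v:b_v\ge t_i\}$. By (ii), $0=w(S_0)<\dots<w(S_k)=W$. By (i), for every $\lambda\ge0$ and every admissible pair,
\begin{equation}
\label{eq:key}
 \sum_v x_v-\lambda\sum_e w_ez_e
 \;\ge\;\sum_v(1-\lambda b_v)\,x_v
 \;\ge\;\sum_v\min\{0,\,1-\lambda b_v\}\;=:\;\mu(\lambda).
\end{equation}
At the pair $p(K)$, the left side is $\Phi(K,\lambda)$. The first inequality is then tight if $K$ is one of the $S_i$, by (ii). The second is tight exactly when
\begin{equation}
\label{eq:sandwich}
 \{v:\lambda b_v>1\}\;\subseteq\;K\;\subseteq\;\{v:\lambda b_v\ge1\}.
\end{equation}

\paragraph{Part 1.}
The set $\{v:\lambda b_v>1\}$ is one of the $S_i$, so it makes both inequalities tight. Hence it minimizes $\Phi(\cdot,\lambda)$, and every minimizer satisfies~\eqref{eq:sandwich}. Therefore $X(\lambda)=\{v:\lambda b_v>1\}$, which runs through $S_0,\dots,S_k$ as $\lambda$ increases.

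\paragraph{Part 2.}
The pair $(x^\tau,z^\tau)$ is admissible, and $\sum_e w_ez^\tau_e=\tau W$. Take $\lambda=1/t_i$. The two ends of~\eqref{eq:sandwich} are then $S_{i-1}$ and $S_i$. So~\eqref{eq:key} is tight at $p(S_{i-1})$ and $p(S_i)$, and by linearity at $(x^\tau,z^\tau)$. Every pair feasible for~\eqref{eq:lp} therefore satisfies
\[
 \sum_v x_v\;\ge\;\mu(\lambda)+\lambda\tau W\;=\;\sum_v x^\tau_v.
\]

\subsection{Rounding}

\paragraph{Parts 3 and 4.}
Let $K$ be the rounding of any optimum $(x,z)$. Each $v\in K$ has $x_v\ge\rho$, and each $e\not\subseteq K$ has $z_e<\rho$. Hence
\begin{equation}
\label{eq:markov}
 \rho\,|K|\le\sum_v x_v\le r,
 \qquad
 (1-\rho)\,\ell(K)\le\sum_e w_e(1-z_e)\le\epsilon W.
\end{equation}
Since $1/(1-\rho)=1+\kappa$ and $1/\rho=1+1/\kappa$, this is the claimed guarantee for $K_\tau$. Moreover, $K_\tau$ is $S_{i-1}$ when $\alpha<\rho$ and $S_i$ when $\alpha\ge\rho$. As $\tau$ increases from $0$ to $1$, it therefore runs through $S_0,\dots,S_k$ in order.

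The set $\hat K_\tau$ is the first member of the chain whose loss is at most $(1+\kappa)\epsilon W$. The losses along the chain decrease strictly from $W$ to $0$, and this allowance decreases continuously from $(1+\kappa)W$ to $0$ as $\tau$ increases. So $\hat K_\tau$ also runs through $S_0,\dots,S_k$ in order. Finally, $K_\tau$ is a member of the chain that meets the allowance. Hence $\hat K_\tau\subseteq K_\tau$, and $|\hat K_\tau|\le(1+1/\kappa)\,r$. \qed

\paragraph{Remark on ties among minimum cuts.}
Suppose that an arbitrary minimizer of $\Phi(\cdot,\lambda)$ is chosen for each $\lambda$. By~\eqref{eq:sandwich}, the chosen sets are still nested, and they still include every $S_i$. The first of them to meet the allowance is thus monotone in $\tau$ and contained in $K_\tau$. Part~3 and the inclusion in Part~4 therefore hold for every such choice.

\end{document}
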